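# The Time-Indexed Relaxation for Coflow Scheduling Has Integrality Gap Below 3.8 on All Multigraphs

Claude

*Autonomous unpublished manuscript*

#### Abstract

In coflow scheduling, groups of unit demands form the edges of a multigraph, one matching is processed per round, and the weighted completion time of the groups is minimized. Fukunaga gave a nonconstructive upper bound of 4 on the integrality gap of the time-indexed linear programming (LP) relaxation for bipartite graphs. We remove the bipartiteness assumption and lower the constant. On every loopless multigraph, the gap is at most $433/114<3.8$ for arbitrary release times and at most $80/23<3.48$ for identical release times. The rounding takes polynomial time, which improves the approximation factors 5 and 3.93 known for general graphs. We also show that all coflows can be completed simultaneously by three times their LP completion times plus $11/2$, and that the coefficient 3 is optimal. For bipartite graphs, smaller approximation factors are already known, and we do not improve them.

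**Keywords and phrases** coflow scheduling, integrality gap, multigraph edge coloring, iterated rounding

## 1 Introduction

Coflows were proposed by Chowdhury and Stoica [5] to model communication in cluster computing, where a stage of a computation waits for a whole collection of data transfers. Each unit transfer is an edge between two nodes, and a node takes part in at most one transfer at a time. Given coflows $F_1,\dots,F_k$ with weights $w_i$ and release times $r_i$, we seek a schedule that minimizes $\sum_i w_iC_i$, where $C_i$ is the time at which the last edge of $F_i$ is finished.

Most studies assume that the graph is bipartite. Even then, approximation within $2-\epsilon$ is NP-hard [11]. Ahmadi et al. [2] and Shafiee and Ghaderi [12] obtained factor 4 for identical release times and factor 5 in general. Fukunaga [6] bounded the integrality gap of the time-indexed LP by 4 for arbitrary release times, using the hypergraph Hall theorem of Aharoni and Haxell [1]. Rohwedder and Schnaars [9] obtained the factors 3.415 and 4.36 and a gap bound of 3.893. Cherniavskii et al. [3] lowered the factors to 2.77 and 3.17.

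Less is known when the nodes are not divided into senders and receivers. Fukunaga [6] remarks that the factors 4 and 5 carry over to general graphs, whereas the gap analysis uses bipartiteness. Rohwedder and Schnaars [10] recently obtained factor $1104/281<3.93$ for general graphs without release times, using an LP strengthened by odd-set inequalities. With release times, we know of no factor below 5.

### 1.1 Our contribution

We analyze the time-indexed LP of [6], with no added inequalities, on arbitrary loopless multigraphs.

Our main tool is a rounding lemma. Suppose that the edges are fractionally distributed over blocks, and that every node has fractional degree at most $L_j$ in block $j$, where $L_j\neq2$ is a positive integer. We assign the edges integrally so that block $j$ splits into $\lceil 3L_j/2\rceil$ matchings. For even $L_j$, this equals Shannon's bound [13] for integral graphs of maximum degree $L_j$, so the rounding costs no extra round. We combine the resulting schedules with a greedy schedule whose priorities take release times into account.

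Our results are as follows.

- The integrality gap is at most $433/114<3.8$ for arbitrary release times and at most $80/23<3.48$ for identical release times. Schedules within these factors can be computed deterministically in polynomial time (Theorem 9).
- For every feasible LP solution, one schedule satisfies $C_i\le 3c_i+11/2$ for all $i$, where $c_i$ is the LP completion time of $F_i$ (Theorem 6).
- The coefficient 3 cannot be lowered, whatever the additive constant. In particular, the gap on general multigraphs is at least 3 (Proposition 7).

These bounds strengthen the main theorem of [6] in the class of graphs and in the constant, and they are constructive. On bipartite instances, they do not beat the factors of [3].

Several ingredients come from earlier work. Rounding to blocks, averaging over block boundaries, and balancing the result against a greedy schedule are due to Rohwedder and Schnaars [9]. The counting in Lemma 10 extends the argument by which Cherniavskii et al. [3] limit the degree violation to one. Section 4.1 uses a discrete average of the stretched schedules of [4, 7]. The main new step is the control of dense triangles in Section 6.

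### 1.2 Organization

Section 2 fixes notation and recalls a result on edge coloring. Section 3 presents the LP. Section 4 derives the additive bounds from the rounding lemma and gives the lower bound. Section 5 proves the multiplicative bounds. Section 6 proves the rounding lemma, and Section 7 lists open questions.

## 2 Preliminary facts and related studies

### 2.1 Coflow scheduling

A coflow $F_i$ is a nonempty multiset of edges, called demands, on a node set $V$. Loops are excluded, and parallel demands are listed separately in the input. Let $F$ be the set of all demands, and let $\delta(v)$ be the set of those incident to $v$. The weights $w_i$ are nonnegative, and the release times $r_i$ are nonnegative integers. We write $W=\sum_iw_i$, and $r_e=r_i$ for $e\in F_i$.

A schedule assigns each demand $e$ to an integer round $t>r_e$ so that the demands of each round form a matching. The completion time $C_i$ is the last round used by $F_i$. The cost of the schedule is $\sum_iw_iC_i$.

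For general graphs without release times, Rohwedder and Schnaars [10] also give schedules of cost $(2+\epsilon)\mathrm{OPT}+O(1/\epsilon)W$. That guarantee is better than ours when $\mathrm{OPT}$ is much larger than $W$. By Proposition 7, it cannot hold with the value of the time-indexed LP in place of $\mathrm{OPT}$ when $\epsilon<1$.

### 2.2 Edge coloring of multigraphs

For a multigraph $H$, let $\Delta(H)$ be its maximum degree, and let $H[U]$ be the set of edges with both ends in $U$. Define
$$\Gamma(H)=\max_{U:\,|U|\ge2}\left\lceil \frac{|H[U]|}{\lfloor |U|/2\rfloor}\right\rceil .$$

▶ **Theorem 1** (Nishizeki and Kashiwagi [8]). The edges of a loopless multigraph $H$ can be partitioned in polynomial time into at most $\max\{\lfloor 1.1\Delta(H)+0.8\rfloor,\ \Gamma(H)\}$ matchings.

## 3 Time-indexed LP relaxation

Let $T$ be an upper bound on the length of an optimal schedule, and let $[T]=\{1,\dots,T\}$. The relaxation of [6] minimizes $\sum_iw_ic_i$ over $x\ge0$ and $c$ subject to
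$$\sum_{t\in[T]}t\,x_{t,e}\le c_i\qquad(i\in[k],\ e\in F_i),\tag{1}$$
$$\sum_{e\in\delta(v)}x_{t,e}\le1\qquad(t\in[T],\ v\in V),\tag{2}$$
$$\sum_{t\in[T]}x_{t,e}=1\qquad(e\in F),\tag{3}$$
$$x_{t,e}=0\qquad(e\in F,\ t\le r_e).\tag{4}$$

From now on, $(x,c)$ is a fixed feasible solution. We put
$$\Lambda=\sum_iw_ic_i,\qquad \tau_e=\sum_t t\,x_{t,e}.$$
Then $r_e+1\le\tau_e\le c_i$ for $e\in F_i$. We use the following standard consequence of the constraints.

▶ **Lemma 2.** If $d\ge1$ demands are incident to a common node and all have release time at least $\rho$, then the average of their values $\tau_e$ is at least $\rho+(d+1)/2$.

**Proof.** By (2)–(4), these demands place total mass $d$ in rounds after $\rho$, with at most one unit per round. Hence their values $\tau_e$ sum to at least $(\rho+1)+\dots+(\rho+d)$. ∎

▶ **Remark.** The analysis in [6] stretches $x$ by $1/\theta$, where $\theta$ has density $2\theta$ on $[0,1]$, and bounds the expected completion time by $2c_i$. This estimate comes from [4, 7], where the LP tracks the progress of each coflow as a whole. It can fail for (1)–(4).

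For example, take a coflow of two disjoint demands. Place one in round 2, split the other equally between rounds 1 and 3, and set $c_i=2$. The stretched completion time, rounded up, is at least 4 almost surely and at least 5 for $\theta<1/3$. We do not use this estimate. Lemma 3 below takes its place.

## 4 Integrality gap analysis

This section first distributes the demands fractionally over blocks of consecutive rounds. It then rounds this distribution with a lemma that is proved in Section 6.

### 4.1 Averaged stretching of the fractional schedule

We define functions $g_S$ on the positive integers. Let $g_0=0$. Let $g_1(1)=1$ and $g_1(t)=0$ for $t>1$. For an integer $S\ge2$, let
$$g_S(t)=\frac{2\max\{S-t,0\}}{S-1}.$$

▶ **Lemma 3.** For every integer $S\ge1$, the following hold.

1. We have $g_{S-1}\le g_S$ pointwise and $\sum_{t\ge1}g_S(t)=S$.
2. We have $g_S(t)=0$ for $t>\max\{1,S-1\}$.
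3. If $S\ge\max\{2,2\tau_e-1\}$, then $\sum_tg_S(t)x_{t,e}\ge1$.

**Proof.** For $S\ge2$, we have $g_S(t)=2\max\{1-\frac{t-1}{S-1},0\}$, which is nondecreasing in $S$. Also, $g_0\le g_1\le g_2$. The value of the sum and the second claim follow directly from the definition. For the third claim, (3) gives
$$\sum_tg_S(t)x_{t,e}\ge\frac{2(S-\tau_e)}{S-1}\ge1.\qquad∎$$

### 4.2 Reduction to block assignment

▶ **Lemma 4** (Rounding lemma). Let $L_1,\dots,L_J$ be positive integers, none equal to 2. Let $y_{e,j}\ge0$ be rational numbers with
$$\sum_{j}y_{e,j}=1\quad(e\in F),\qquad \sum_{e\in\delta(v)}y_{e,j}\le L_j\quad(v\in V,\ j\in[J]).$$
In polynomial time, we can assign each demand $e$ to a block $j$ with $y_{e,j}>0$ and partition the demands of each block $j$ into at most $\lceil3L_j/2\rceil$ matchings.

A *pattern* is an infinite sequence $L_1,L_2,\dots$ of positive integers different from 2. Define
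$$S_j=\sum_{h\le j}L_h,\qquad R_j=\sum_{h\le j}\lceil3L_h/2\rceil,\qquad S_0=R_0=0.$$
Block $j$ consists of the rounds $R_{j-1}+1,\dots,R_j$. The pattern is *admissible* if $S_j\le R_{j-1}+2$ for all $j$. When all release times are zero, every pattern is considered admissible.

▶ **Lemma 5.** For an admissible pattern, we can compute a schedule in which each demand $e$ is processed by round $R_{j(e)}$. Here $j(e)$ is the smallest $j$ with $S_j\ge\max\{2,2\tau_e-1\}$.

**Proof.** For $j\le j(e)$, put
$$y'_{e,j}=\sum_t\bigl(g_{S_j}(t)-g_{S_{j-1}}(t)\bigr)x_{t,e},$$
and put $y'_{e,j}=0$ for $j>j(e)$. By Lemma 3, these numbers are nonnegative and $\sum_jy'_{e,j}\ge1$. By (2) and Lemma 3,
$$\sum_{e\in\delta(v)}y'_{e,j}\le\sum_t\bigl(g_{S_j}(t)-g_{S_{j-1}}(t)\bigr)=L_j.$$
Thus $y_{e,j}=y'_{e,j}/\sum_hy'_{e,h}$ satisfies the hypothesis of Lemma 4. We apply that lemma and process the matchings of each block in its rounds.

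It remains to check the release times, which matters only if they are not all zero. If $y_{e,j}>0$, then $x_{t,e}>0$ for some $t\le\max\{1,S_j-1\}\le R_{j-1}+1$. By (4), we have $r_e\le R_{j-1}$, so $e$ is available in every round of block $j$. ∎

▶ **Theorem 6.** Each of the following can be computed from $(x,c)$ in time polynomial in the sizes of the instance and of $(x,c)$.

1. A schedule with $C_i\le3c_i+11/2$ for all $i$.
2. A schedule of cost at most $3\Lambda+\frac72W$.
3. If all release times are zero, a schedule of cost at most $3\Lambda+\frac{11}4W$.

**Proof.** We use four patterns, indexed by $s\in\{2,3,4,5\}$. Pattern $s$ starts with the prefix in the table, whose entries sum to $s$, and continues with $4,4,4,\dots$. From the end of the prefix on, $S_j$ takes the values $s,s+4,s+8,\dots$, and $R_j=\frac32S_j+a_s$.

| $s$ | Prefix, arbitrary release times | $a_s$ | Prefix, zero release times | $a_s$ |
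|---|---|---|---|---|
| 2 | $(1,1)$ | $1$ | $(1,1)$ | $1$ |
| 3 | $(1,1,1)$ | $3/2$ | $(3)$ | $1/2$ |
| 4 | $(1,3)$ | $1$ | $(4)$ | $0$ |
| 5 | $(1,1,3)$ | $3/2$ | $(5)$ | $1/2$ |

The patterns for arbitrary release times are admissible. Within the prefixes, this is checked directly. Afterwards, $R_{j-1}-S_{j-1}=S_{j-1}/2+a_s\ge2$, and hence $S_j=S_{j-1}+4\le R_{j-1}+2$.

Fix a coflow $F_i$, and let $m=\max\{2,\lceil2c_i-1\rceil\}$. Since $c_i\ge1$, we have $m\le2c_i$. For each $s$, let $m_s$ be the element of $\{m,m+1,m+2,m+3\}$ congruent to $s$ modulo 4. Since $m\ge2$, we have $m_s\ge s$, so $m_s$ is a partial sum of pattern $s$. By Lemma 5, this pattern completes $F_i$ by round $\frac32m_s+a_s$.

For $s=2$, this bound is at most $\frac32(m+3)+1\le3c_i+\frac{11}2$, which proves the first claim.

The four values $m_s$ have average $m+\frac32$. Therefore, the average completion time of $F_i$ over the four patterns is at most
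$$3c_i+\frac94+\frac14\sum_sa_s.$$
The last term equals $5/4$ for arbitrary release times and $1/2$ for zero release times. The cheapest of the four schedules gives the second and third claims. Only $O(T)$ blocks are used; the remark in Section 5 removes the dependence on $T$. ∎

The matching lower bound comes from Shannon's triangle [13].

▶ **Proposition 7.** For each $M\ge1$, there is an instance with zero release times and $W=1$ whose optimal cost is $3M$ and whose LP value is at most $M+1/2$.

**Proof.** Take one coflow of weight 1 on three nodes, with $M$ parallel demands between each pair. Any two demands share a node, so the optimal cost is $3M$. Every node has degree $2M$. Hence setting $x_{t,e}=1/(2M)$ for $t\le2M$ is feasible, with $c_1=M+1/2$. ∎

Consequently, the supremum of $\mathrm{OPT}/\mathrm{LP}$ over instances with $\mathrm{LP}\ge\lambda W$ tends to exactly 3 as $\lambda\to\infty$.

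## 5 Polynomial-time rounding algorithm

The additive terms in Theorem 6 matter when the values $c_i$ are small. A greedy schedule performs well in this range. Ordering by LP completion time, as in [6], loses a factor of 5 in the presence of release times. We reduce this loss by favoring demands that are released late.

Let $\beta=37/8$.

**Algorithm 1** (Greedy rounding).

1. Compute the key $\kappa_e=\beta\tau_e-r_e$ of each demand.
2. Consider the demands in nondecreasing order of their keys.
3. Put each demand $e$ in the first round after $r_e$ in which both of its ends are free.

▶ **Lemma 8.** Algorithm 1 processes each demand $e$ by round $\beta\tau_e-(\beta-1)$. If all release times are zero, it processes $e$ by round $4\tau_e-3$.

**Proof.** Let $e=uv$ and $\kappa=\kappa_e$. At each end of $e$, consider the incident demands with key at most $\kappa$. Let $D$ be the larger of these two sets, and let $d=|D|$. At most $2(d-1)$ earlier demands meet $e$, so $e$ is processed by round $r_e+2d-1$.

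If all release times are zero, then $\tau_f\le\tau_e$ for all $f\in D$. Lemma 2 gives $d\le2\tau_e-1$, which proves the second claim. This is the known analysis [6, 9].

For arbitrary release times, let $\hat\tau=\max_{f\in D}\tau_f$. Since $r_f\le\tau_f-1$ for every $f$,
$$\kappa\ge(\beta-1)\hat\tau+1.\tag{5}$$

Let $\rho_1\ge\dots\ge\rho_d$ be the release times in $D$. Applying Lemma 2 to the $h$ demands released last gives $\rho_h\le\hat\tau-(h+1)/2$. Thus the average release time in $D$ is at most $\hat\tau-(d+3)/4$. The average of $\tau_f$ over $D$ is at least $(d+1)/2$. Averaging the keys therefore gives
$$\kappa\ge\frac{\beta(d+1)}2+\frac{d+3}4-\hat\tau.\tag{6}$$

Adding $\beta-1$ times (6) to (5), we obtain
$$\beta\kappa\ge\beta^2+\frac{(\beta-1)(2\beta+1)}4\,(d-1).$$
Since $(\beta-1)(2\beta+1)=1189/32>37=8\beta$, it follows that $\kappa\ge\beta+2(d-1)$. Hence
$$r_e+2d-1\le r_e+\kappa-\beta+1=\beta\tau_e-(\beta-1).\qquad∎$$

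▶ **Theorem 9.** On arbitrary loopless multigraphs, the integrality gap of the time-indexed LP is at most $433/114<3.8$. For identical release times, it is at most $80/23<3.48$. In both cases, there is a deterministic polynomial-time approximation algorithm with the same factor.

**Proof.** We return the cheaper of the schedules from Theorem 6 and Algorithm 1. Its cost is at most any convex combination of the two cost bounds. For arbitrary release times, it is at most
$$\frac{29}{57}\Bigl(3\Lambda+\frac72W\Bigr)+\frac{28}{57}\Bigl(\frac{37}8\Lambda-\frac{29}8W\Bigr)=\frac{433}{114}\Lambda.$$
For zero release times, it is at most
$$\frac{12}{23}\Bigl(3\Lambda+\frac{11}4W\Bigr)+\frac{11}{23}\bigl(4\Lambda-3W\bigr)=\frac{80}{23}\Lambda.$$
If all release times equal $r$, we shift $(x,c)$ back by $r$, round it, and shift the schedule forward. The cost is at most $rW+\frac{80}{23}(\Lambda-rW)\le\frac{80}{23}\Lambda$. Taking $(x,c)$ to be optimal proves the theorem. ∎

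▶ **Remark.** The running time remains polynomial when release times are encoded in binary. Some optimal schedule processes each $e$ by round $r_e+|F|$, since a demand can be moved to an earlier free round. Restricting the LP to these variables gives a relaxation of polynomial size whose solutions satisfy (1)–(4).

In Lemma 5, we can set aside the demands with $\tau_e>|F|$ and insert them greedily at the end. Each is then processed by round $r_e+|F|<2\tau_e-1\le R_{j(e)}$. The other demands need only $O(|F|)$ blocks.

▶ **Remark.** Lemmas 5 and 8 bound each demand separately. Hence Theorems 6 and 9 also hold when a demand may belong to several coflows, as in the model of [10].

## 6 Assigning demands to blocks

This section proves Lemma 4. We modify $y$ repeatedly. It always remains nonnegative and satisfies $\sum_jy_{e,j}=1$, and a zero entry never becomes positive.

### 6.1 One rounding step

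Parallel demands are rounded together. For a pair $p$ of nodes, let $F_p$ be the set of demands joining them, and put
$$z_{p,j}=\sum_{e\in F_p}y_{e,j}.$$
Let $H_j$ be the multigraph with $\lceil z_{p,j}\rceil$ edges on each pair $p$, and let $d_j(v)$ be the degree of $v$ in $H_j$. The *load* and the *slack* of $v$ in block $j$ are
$$\ell_j(v)=\sum_{p\ni v}z_{p,j},\qquad s_j(v)=d_j(v)-\ell_j(v)=\sum_{p\ni v}\bigl(\lceil z_{p,j}\rceil-z_{p,j}\bigr).$$
We extend $d_j$, $\ell_j$ and $s_j$ to node sets by summation.

A *guard* is a pair $(U,j)$ with $U\subseteq V$. A family $\mathcal U$ of guards is *affordable* if the guards of each block are pairwise disjoint and
$$\sum_{(U,j)\in\mathcal U}s_j(U)\ge2|\mathcal U|.$$

▶ **Lemma 10.** Suppose that $z$ is not integral and $\mathcal U$ is affordable. Then $y$ can be modified in polynomial time so that:

1. the load $\ell_j(U)$ is unchanged for every $(U,j)\in\mathcal U$;
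2. each $z_{p,j}$ stays between the floor and the ceiling of its old value;
3. the number of positive entries of $y$ plus the number of nonintegral entries of $z$ decreases.

**Proof.** For each pair $p$, form the bipartite graph $B_p$ between $F_p$ and $[J]$ that joins $e$ to $j$ when $y_{e,j}>0$. For a component of $B_p$, collect the indices $(p,j)$ such that $j$ lies in the component and $z_{p,j}$ is nonintegral. If this set is nonempty, call it a *cell*.

The values $z_{p,j}$ in a component sum to the number of its demands. Hence the fractional parts in a cell sum to a positive integer. Let $N$ be the number of nonintegral entries of $z$, and let $\sigma=\sum_{j,v}s_j(v)$. All fractional parts together sum to $N-\sigma/2$, so there are at most $N-\sigma/2$ cells. Affordability gives $|\mathcal U|\le\sigma/2$.

Introduce an unknown $\xi_{p,j}$ for each nonintegral entry, and set $\xi_{p,j}=0$ elsewhere. Require $\xi$ to sum to zero on each cell, and require
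$$\sum_{v\in U}\sum_{p\ni v}\xi_{p,j}=0\qquad((U,j)\in\mathcal U).$$
This is a homogeneous system of at most $N$ equations in $N$ unknowns.

If there are exactly $N$ equations, then $|\mathcal U|=\sigma/2$. In that case, every $v$ with $s_j(v)>0$ lies in exactly one guard of block $j$. The sum of the guard equations is then twice the sum of the cell equations, so the equations are dependent. Thus a nonzero solution $\xi$ always exists.

The vector $\xi$ sums to zero over the blocks of each component of $B_p$. We can therefore put signed values $\eta_{e,j}$ on a spanning tree of each component so that
$$\sum_j\eta_{e,j}=0,\qquad \sum_{e\in F_p}\eta_{e,j}=\xi_{p,j}.$$
Replace $y$ by $y+\varepsilon\eta$, and increase $\varepsilon$ from zero until a positive entry of $y$ vanishes or a nonintegral entry of $z$ becomes integral. All three properties hold. ∎

By the second property, $H_j$ never gains an edge. Moreover, it always keeps at least $\lfloor z^0_{p,j}\rfloor$ edges on the pair $p$, where $z^0$ is the initial value of $z$.

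### 6.2 Choice of the guards

The guards are chosen separately in each block. Fix a block $j$ and omit its index.

**Odd $L$.** We guard the following sets.

- **(O1)** Each singleton $\{v\}$ with $d(v)\ge L+2$.
- **(O2)** The node set of each $(L+1)$-regular connected component of $H$.

**Even $L=2h$, where $h\ge2$.** Three nodes $u,u',v$ form a *critical triangle* with *base* $\{u,u'\}$ and *apex* $v$ if
$$z^0_{uu'}>h,\qquad z^0_{uv}>h-1,\qquad z^0_{u'v}>h-1.$$

The initial load of $u$ is at most $2h$. Hence $z^0_{uu'}<h+1$ and $z^0_{uv}<h$, and all other pairs at $u$ have total value less than $1\le h-1$. The same holds at $u'$. This has three consequences.

- A base node determines both its partner and its apex. Thus the bases of distinct critical triangles are disjoint.
- Initially, $H$ has exactly $h+1$, $h$ and $h$ edges on $uu'$, $uv$ and $u'v$.
- Each of $uv$ and $u'v$ always keeps at least $h-1$ edges.

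The triangle is *intact* while all of its $3h+1$ edges remain in $H$. Both base nodes of an intact triangle have degree at least $L+1$.

A base becomes *merged* in the first iteration in which its triangle is intact and $d(u)+d(u')\le2L+3$. It stays merged from then on. We guard the following sets.

- **(E1)** Each merged base $\{u,u'\}$ with $d(u)+d(u')\ge2L+2$.
- **(E2)** Both singletons $\{u\}$ and $\{u'\}$ of each unmerged base whose triangle is intact.
- **(E3)** Each remaining singleton $\{v\}$ such that $d(v)\ge L+2$ and $v$ is not in a merged base.

**Algorithm 2** (Block assignment).

1. Mark the bases that become merged, and form the family $\mathcal U$ of all guards.
2. If $z$ is integral, stop.
3. Otherwise, apply Lemma 10 and return to step 1.

▶ **Lemma 11.** The family $\mathcal U$ is affordable in every iteration, including the last.

**Proof.** The guards of a block are disjoint by construction. We verify the slack inequality in each block by induction over the iterations.

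*Odd $L$.* Degrees never increase, so a guard of type (O1) was a guard in all earlier iterations. Its load is still at most $L$, and its slack is at least 2.

Let $U$ be of type (O2). In the first iteration, $s(U)\ge|U|\ge2$. In a later iteration, there are two cases.

- If no node of $U$ lost an edge in the preceding step, then $U$ was already a guard. Its degree sum and load are unchanged, so $s(U)\ge2$ still holds.
- Otherwise, some $v\in U$ had degree at least $L+2$ before that step and was guarded during it. Then $\ell(v)\le L$, so $s(v)\ge1$. Each pair contributing to $s(v)$ contributes the same amount at its other end, which also lies in $U$. Hence $s(U)\ge2$.

*Even $L$.* A guard of type (E2) or (E3) was a singleton guard in all earlier iterations. A guard of type (E1) has been a guard since its base was merged. Before that, its triangle was intact, so both of its nodes were guarded by (E2).

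Thus the load of every current guard $U$ has its initial value, and
$$s(U)\ge d(U)-L|U|.$$
For types (E1) and (E3), the right-hand side is at least 2. The base in (E2) is unmerged, so $d(u)+d(u')\ge2L+4$. Its two guards therefore have total slack at least 4. ∎

By Lemmas 10 and 11, Algorithm 2 stops after at most $2|F|J$ steps. Each direction $(\xi,\eta)$ solves a linear system with small integer coefficients, so it can be chosen integral with polynomially many bits. A step multiplies the common denominator of $y$ by at most the absolute value of one entry of this direction. The total running time is therefore polynomial.

### 6.3 Coloring the blocks

▶ **Lemma 12.** When Algorithm 2 stops, each $H_j$ has maximum degree at most $L_j+1$, and any three nodes span at most $\lceil3L_j/2\rceil$ edges. If $L_j$ is odd, no component of $H_j$ is $(L_j+1)$-regular.

**Proof.** At termination, all slacks are zero. By Lemma 11, there are no guards. We again omit the block index.

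Let $L$ be odd. The absence of (O1) and (O2) gives the degree bound and excludes regular components. Three nodes span at most $3(L+1)/2$ edges, and equality would make them an $(L+1)$-regular component. Hence they span at most $(3L+1)/2$ edges.

Let $L=2h$. Since there are no guards, a node outside the merged bases has degree at most $L+1$, and a merged base satisfies
$$d(u)+d(u')\le2L+1.\tag{7}$$

When this base was merged, both degrees were at least $L+1$ and their sum was at most $2L+3$. Each was therefore at most $L+2$. Suppose that $d(u')=L+2$ at termination. Then $u'$ has lost no edge since the merge, so $uu'$ still has $h+1$ edges. The node $u$ also has at least $h-1$ edges to the apex. Thus $d(u)\ge L$, which contradicts (7). By symmetry, both base nodes have degree at most $L+1$.

Finally, suppose that three nodes span at least $3h+1$ edges. Each of them meets at most $2h+1$ of these edges, so each side of the triangle has at least $h$ edges. Some side has at least $h+1$. Since $H$ never gains edges, the triangle is critical and intact. It would produce a guard of type (E1) or (E2), a contradiction. ∎

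**Proof of Lemma 4.** Run Algorithm 2. For each pair $p$, the final $y$ is a fractional assignment of $F_p$ to blocks with integral totals $z_{p,j}$. By integrality of bipartite flows, we can find an integral assignment with the same totals inside the support of $y$. The demands assigned to block $j$ then form a copy of $H_j$.

Fix a block, and let $K=\lceil3L/2\rceil$. If $L=1$, Lemma 12 shows that $H$ has maximum degree at most 2 and no 2-regular component. It is a disjoint union of paths and splits into $K=2$ matchings.

Let $L\ge3$. We bound both terms in Theorem 1 by $K$. First,
$$\lfloor1.1\Delta(H)+0.8\rfloor\le\lfloor1.1L+1.9\rfloor\le K.$$
For $L=3$ and $L=4$, the last inequality reads $5\le5$ and $6\le6$. For $L\ge5$, it follows from $1.1L+1.9\le1.5L$.

To bound $\Gamma(H)$, consider a node set $U$.

- If $|U|=2q$, then $|H[U]|\le q(L+1)\le qK$.
- If $|U|=3$, then $|H[U]|\le K$ by Lemma 12.
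- If $|U|=2q+1$ with $q\ge2$, put $b=\lceil L/2\rceil\ge2$. Then $K=L+b$, and
$$|H[U]|\le q(L+1)+b\le q(L+1)+q(b-1)=qK.$$

Hence $\Gamma(H)\le K$, and Theorem 1 provides the required matchings. ∎

## 7 Conclusion

On general loopless multigraphs, the integrality gap of the time-indexed LP lies between 3 and $433/114$. For identical release times, the upper bound drops to $80/23$. The worst-case gap tends to exactly 3 as the LP value becomes large relative to the total weight.

The exact gap remains open. A concrete question is whether Lemma 4 also holds for $L_j=2$. Our argument does not cover this case, because graphs of maximum degree 3 can require four matchings without containing a dense triangle. If the lemma did hold, the patterns $(2,2,2,\dots)$ and $(1,2,2,\dots)$ would give cost at most $3\Lambda+W$. Lemma 8 would then bring the upper bound below 3.36.
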